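# The zero-error quantum reverse Shannon theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** With shared randomness, a classical channel can be simulated exactly by messages whose expected rate is its capacity. The quantum reverse Shannon theorem gives only approximate simulations, and Bennett, Devetak, Harrow, Shor and Winter conjectured that this is unavoidable at the entanglement-assisted capacity $C_E$. We determine the expected forward communication needed to simulate $n$ uses of a finite-dimensional quantum channel exactly, on arbitrary inputs. It is $nC_{\rm ex}+O(\log n)$, where $C_{\rm ex}$ is an additive quantity defined from one channel use by complex interpolation. One message and finite-dimensional entanglement achieve this cost whenever the complementary channel is injective, and so for almost every channel. For all channels it is achieved with free backward classical communication, or with a perfect embezzling state. An example shows that some such hypothesis is necessary. A one-shot version gives the cost, up to a doubly logarithmic term, as a Belavkin–Staszewski mutual information. Finally, $C_{\rm ex}>C_E$ unless the capacity-achieving reference–output state commutes with the product of its marginals, which proves the conjecture. Conversely, this commutation gives $C_{\rm ex}=C_E$ when the capacity-achieving input has full rank.

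## I. Introduction

### A. Motivation

The first reverse Shannon theorem [1] was exact. Given shared randomness, Alice and Bob can reproduce $n$ uses of a classical channel of capacity $C$ with no error at all, using $nC+o(n)$ bits on average. The same holds for a single use, up to a logarithmic term [2]. Classically, then, exactness is free once messages may vary in length.

The quantum reverse Shannon theorem [3], [4] simulates any quantum channel at its entanglement-assisted capacity $C_E$, with an error that vanishes only in the limit. Section II-D of [3] conjectures that zero-error simulations at this rate do not exist in general, noting that this is easy for simulations with coherent feedback. The conjecture leads to a larger question: what does it cost to reproduce a quantum channel perfectly?

The usual methods do not answer it. Typical projections disturb the state, decoupling leaves a residue, and finite embezzling states degrade slightly with each use. We replace these steps by exact ones, and find that the cost is a different additive function of the channel.

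### B. Terminology

Logarithms are base 2. Channels have finite-dimensional input $A$ and output $B$, and we take $B$ to be the support of $\mathcal N(\mathbb 1)$.

In a *simulation* of $\mathcal N$, Alice receives the input and Bob produces the output. They start with a shared entangled state, and Alice sends a string $m$ from a finite prefix-free set. The simulation is *exact* if the resulting channel, summed over $m$, equals $\mathcal N$. It is then also exact on inputs entangled with a reference. We write $\operatorname{len}(\rho)$ for the expected length of $m$ on input $\rho$. Coherent feedback is not required.

We consider three settings.

- **(A)** The shared state is finite-dimensional, and there is only the one message. Here our coding theorems assume that the complementary channel $\hat{\mathcal N}$ is injective as a linear map.
- **(B)** The shared state is finite-dimensional, and Bob may send classical messages to Alice for free, in finitely many rounds. The string $m$ is the concatenation of Alice's messages.
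- **(C)** There is only the one message, but the parties also hold *perfect embezzlers*. These are catalysts from which prescribed bipartite pure states can be extracted exactly by local unitaries. They exist in the commuting-operator model [5].

Choose linearly independent Kraus operators $K_1,\dots,K_r$. Put $E=\mathbb C^r$ and $K(u)=\sum_iu_iK_i$. With $R\cong A$, define
$$W:E\to R\otimes B,\qquad Wu=\sum_a|a\rangle\otimes K(u)|a\rangle .$$
This map is injective, and $J=WW^\dagger$ is the unnormalized Choi matrix. For an input state $\rho$ and a state $\sigma>0$ on $B$, let
$$\rho_E=W^\dagger(\rho^T\otimes\mathbb 1)W=\hat{\mathcal N}(\rho)^T,\qquad T_\sigma=W^\dagger(\mathbb 1\otimes\sigma^{-1})W>0 .$$

Injectivity of $\hat{\mathcal N}$ means that the products $K_i^\dagger K_j$ span all operators on $A$. This holds whenever $J>0$. In setting (A), let $\Gamma\ge1$ satisfy $\|X\|_2\le\Gamma\|\hat{\mathcal N}(X)\|_2$ for all $X$. For $\mathcal N^{\otimes n}$ we may then use $\Gamma^n$. In settings (B) and (C), put $\Gamma=1$.

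### C. Overview of results

In an exact simulation, the message can reveal no more about the input than the environment does. Its length is therefore described by an observable on $E$. We show that the best such observables are, up to a small constant shift, the operators $\log T_\sigma$. For many channel uses, the optimal $\sigma$ need not be a product state. We account for the gain from correlated $\sigma$ by letting a single-use state vary along the boundary of a complex strip, which yields an additive formula. A related analytic argument bounds its excess over $C_E$ from below.

## II. Statement of results

### A. A single channel use

Define
$$\hat I(\rho,\sigma)=\operatorname{Tr}\rho_E\log T_\sigma,\qquad \hat I(\mathcal N)=\inf_{\sigma>0}\max_\rho\hat I(\rho,\sigma).$$
Let $\Psi=(\rho^T)^{1/2}J(\rho^T)^{1/2}$ be the reference–output state. For $\rho>0$, the quantity $\hat I(\rho,\sigma)$ is the Belavkin–Staszewski relative entropy [6] of $\Psi$ with respect to $\rho^T\otimes\sigma$.

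**Theorem 1.** *Let $\mathcal N$ be a channel.*

*(a) Converse. For every exact simulation with any of the above resources, there is a state $\sigma>0$ such that $\operatorname{len}(\rho)\ge\hat I(\rho,\sigma)$ for all $\rho$.*

*(b) Coding. In setting (A) with $\hat{\mathcal N}$ injective, and in settings (B) and (C), for every state $\sigma>0$ there is an exact simulation with*
$$\operatorname{len}(\rho)\le\hat I(\rho,\sigma)+O(\log\log D)\quad\text{for all }\rho .$$
*Here $D=4|A||B|\Gamma$, and the implied constant is absolute.*

### B. Many channel uses

For an $r\times r$ matrix $f$ with columns $f_1,\dots,f_r$, form the block row $\mathbf K(f)=(K(f_1),\dots,K(f_r))$. Its trace norm defines a norm
$$\|f\|_{\mathcal N}=\|\mathbf K(f)\|_1 .$$
Interpolate between this norm and the Hilbert–Schmidt norm: for $0<\theta<1$,
$$\|x\|_{[\theta]}=\inf_{f(\theta)=x}\ \sup_{t\in\mathbb R}\ \max\{\|f(it)\|_2,\ \|f(1+it)\|_{\mathcal N}\}.\tag{1}$$
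The infimum is over bounded continuous matrix functions on the strip $0\le\operatorname{Re}z\le1$ that are analytic in its interior. Put
$$c(\rho)=\inf_{0<\theta<1}\frac2\theta\log\big\|\rho_E^{1/2}\big\|_{[\theta]},\qquad C_{\rm ex}(\mathcal N)=\max_\rho c(\rho).\tag{2}$$
The maximum exists because $c$ is upper semicontinuous. Formula (2) involves only one use of the channel, although (1) is a convex minimization over functions.

**Theorem 2 (Zero-error quantum reverse Shannon theorem).** *Let $\mathcal N$ be a channel.*

*(a) Converse. Every exact simulation of $\mathcal N^{\otimes n}$ has $\operatorname{len}(\rho^{\otimes n})\ge nc(\rho)$ for all $\rho$.*

*(b) Coding. In setting (A) with $\hat{\mathcal N}$ injective, and in settings (B) and (C), there is an exact simulation of $\mathcal N^{\otimes n}$ such that*
$$\operatorname{len}(\rho^{\otimes n})\le nc(\rho)+O(\log n),\qquad \operatorname{len}(\rho_n)\le nC_{\rm ex}(\mathcal N)+O(\log n)$$
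*for all states $\rho$ on $A$ and $\rho_n$ on $A^n$. The implied constants depend only on $\mathcal N$.*

*(c) Additivity. $C_{\rm ex}(\mathcal N\otimes\mathcal M)=C_{\rm ex}(\mathcal N)+C_{\rm ex}(\mathcal M)$, and $C_{\rm ex}(\mathcal N)=\lim_n\frac1n\hat I(\mathcal N^{\otimes n})$.*

Thus one protocol is optimal, to within $O(\log n)$ bits, both in the worst case and on every tensor power source. The Appendix shows that $C_{\rm ex}$ can be strictly smaller than $\hat I$, so the one-shot expression cannot replace (2).

### C. Comparison with the capacity

Recall that $C_E=\max_\rho I(R;B)_\Psi$. Let $S=\Psi^R\otimes\Psi^B$, with all powers taken on supports, and let
$$F_t=\|\Psi^{1/2}S^{-it/2}\Psi^{1/2}\|_1 .$$
This is the fidelity between $\Psi$ and its conjugate by $S^{-it/2}$.

**Theorem 3.** *For every channel and input $\rho$,*
$$c(\rho)\ge I(R;B)_\Psi+\int_{-\infty}^{\infty}\frac{\pi}{\cosh\pi t-1}\log\frac1{F_t}\,dt.\tag{3}$$
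*Hence $C_{\rm ex}\ge C_E$, and equality requires $[\Psi,S]=0$ at every capacity-achieving input. Conversely, if $[\Psi,S]=0$ at a capacity-achieving input of full rank, then $C_{\rm ex}=C_E$.*

For Pauli channels, the maximally mixed input is optimal and $S$ is a scalar, so the two rates agree.

*Example.* The amplitude damping channel with $0<\gamma<1$ has $K_1=\operatorname{diag}(1,\sqrt{1-\gamma})$ and $K_2=\sqrt\gamma\,|0\rangle\langle1|$. Its complement is injective, and
$$C_{\rm ex}=2\log\big(1+\sqrt{1-\gamma}\big).$$
To see this, put $a=\operatorname{Tr}K_1$. The state $\sigma=K_1/a$ gives $T_\sigma=\operatorname{diag}(a^2,\gamma a)\le a^2$, which proves the upper bound by Lemma 6(a) below. For the lower bound, take $\rho=|0\rangle\langle0|$, so that $\rho_E=\operatorname{diag}(1,0)$. Every matrix $f$ satisfies $|f_{11}|\le\|f\|_2$ and $a|f_{11}|=|\operatorname{Tr}K(f_1)|\le\|f\|_{\mathcal N}$. The three-lines theorem then gives $\|\rho_E^{1/2}\|_{[\theta]}\ge a^\theta$.

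At $\gamma=1/2$, exact simulation costs about $1.543$ bits per use, whereas $C_E=1$. For $\gamma\ge1/2$ we have $C_E\le2H_2(1-\gamma)$, with $H_2$ the binary entropy. So $C_{\rm ex}/C_E\to\infty$ as $\gamma\to1$.

### D. Entanglement spread

Injectivity cannot simply be omitted in setting (A). The "clueless Eve" channel of [3] acts on $b+1$ dimensions, with Kraus operators
$$K_i=b^{-1/2}|i\rangle\langle0|+|0\rangle\langle i|,\qquad i=1,\dots,b .$$
It was introduced to show that ebits do not suffice for efficient approximate simulation. At zero error, no finite-dimensional state suffices.

**Theorem 4.** *The clueless Eve channel has $C_{\rm ex}\le2$. Every exact one-way simulation of $n$ uses with a finite-dimensional shared state has expected length at least $n\log b$ on some input.*

### E. Relation to other communication protocols

Theorem 1 is a quantum counterpart of the theorem of Harsha, Jain, McAllester and Radhakrishnan [2]. Anshu, Garg, Harrow and Yao [7] had shown, with pure-state ensembles, that von Neumann quantities do not govern one-shot expected length. The shared randomness needed for exact classical simulation is studied in [8].

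Exact simulation with *fixed* length is a different problem. It is treated for classical channels in [9], and for quantum channels with no-signalling assistance in [10], [11], where the answer is a max-information. Regula, Lami, Berta and Tomamichel [12] recently studied no-signalling simulation under a maximal variant of the diamond distance. Our protocols use entanglement and no such correlations.

Several ingredients are borrowed.

- Decomposing a channel in the eigenbasis of $T_\sigma$ is a channel form of Matsumoto's reverse test [13]. The associated channel divergence appears in [14].
- Our main protocol generalizes probabilistic port-based teleportation [15]. Its repair step starts from convex splitting [16].
- The converse starts from the guessing argument of [3].
- The ordering of the two relative entropies is due to Hiai and Petz [17]. The method for obtaining a remainder as in (3) follows [18].

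## III. Simulation of a single channel use

### A. Overview

Bob holds many *ports*, each in the state $\sigma$ and purified by Alice. Alice measures and names one port, which Bob outputs. To make this exact, the measurement operator for port $k$ will be a tensor product. One factor acts on the input and on port $k$, and determines the output. The other acts only on the remaining ports, and suppresses rare fluctuations without changing that output.

The measurement fails with a small probability that does not depend on the input. A failure leaves the input spread over two very large systems, and we must then finish the simulation cheaply.

### B. The ports

**Lemma 5.** *Let $d=|A||B|$, $0<\epsilon\le1/4$, and let the state $\sigma$ satisfy $\sigma\ge\mathbb 1/(2|B|)$. Put $p=\lceil\log(4d^2/\epsilon)\rceil$, and let $s\ge36p/\epsilon^2$ and $L\le8ds$. Suppose that operators $h_k$ on $RB_k$, for $k=1,\dots,L$, satisfy*
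$$0\le h_k\le1/s,\qquad\sum_k\operatorname{Tr}_{B_k}(\sigma h_k)=\mathbb 1_R .$$
*Then there are projectors $Y_k$, acting only on the ports $B_j$ with $j\ne k$, such that*
$$y_k:=\operatorname{Tr}\sigma^{\otimes(L-1)}Y_k\ge1-\epsilon,\qquad\sum_kh_k\otimes Y_k\le1+2\epsilon .$$

*Proof.* Let $H=\sum_kh_k$, and let $\Theta$ project onto its eigenvalues greater than $1+\epsilon$. We first show that $\Theta$ has small probability.

Purify each port. Let $\Omega_k$ project onto the purification of port $k$, and let $|\Omega\rangle$ be the product of these purifications. With $\bar h_k=\operatorname{Tr}_{B_k}(\sigma h_k)$ we have $\Omega_kh_k\Omega_k=\bar h_k\Omega_k$. Therefore
$$H-\mathbb 1=\alpha+\alpha^\dagger+\beta,\qquad\alpha=\sum_k\Omega_kh_k\Omega_k^\perp,\qquad\beta=\sum_k\Omega_k^\perp(h_k-\bar h_k)\Omega_k^\perp .$$
Let $\varphi,\psi$ be unit vectors in the spectral subspace where $\sum_k\Omega_k^\perp\le p$. By Cauchy–Schwarz,
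$$|\langle\varphi|\alpha|\psi\rangle|^2\le\sum_k\|h_k^{1/2}\Omega_k\varphi\|^2\sum_k\|h_k^{1/2}\Omega_k^\perp\psi\|^2\le p/s,$$
and likewise $|\langle\varphi|\beta|\psi\rangle|\le p/s$. The compression of $H-\mathbb 1$ to this subspace thus has norm at most $3\sqrt{p/s}\le\epsilon/2$.

Each application of $H-\mathbb 1$ raises $\sum_k\Omega_k^\perp$ by at most one. Hence $\|(H-\mathbb 1)^p(v\otimes\Omega)\|\le(\epsilon/2)^p$ for every unit vector $v\in R$. It follows that
$$\operatorname{Tr}(\mathbb 1_R\otimes\sigma^{\otimes L})\Theta\le|A|\,4^{-p}.\tag{4}$$

Put $\zeta=\epsilon/(8d^2)$, and let $Y_k$ project onto the eigenvalues of $\operatorname{Tr}_{RB_k}\Theta$ that are at most $\zeta$. Markov's inequality, $\mathbb 1\le2|B|\sigma$ and (4) give
$$1-y_k\le2d\,4^{-p}/\zeta\le\epsilon .$$
Also $\Theta\le d\,\mathbb 1_{RB_k}\otimes\operatorname{Tr}_{RB_k}\Theta$, as for any positive operator. So $\|\Theta Y_k\Theta\|=\|Y_k\Theta Y_k\|\le d\zeta$.

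Finally, $G=\sum_kh_k\otimes Y_k$ satisfies $0\le G\le H$. Writing $G=G^{1/2}(\Theta^\perp+\Theta)G^{1/2}$, we obtain
$$\|G\|\le\|\Theta^\perp G\Theta^\perp\|+\|\Theta G\Theta\|\le1+\epsilon+(L/s)d\zeta\le1+2\epsilon .\qquad\blacksquare$$

### C. The main protocol

Replace $\sigma$ by its average with the maximally mixed state. By operator monotonicity of the logarithm, this raises $\hat I(\rho,\sigma)$ by at most one bit. Now $T_\sigma\le2d$. Take $\epsilon=1/(2\log D)$, and let $s$ be the least power of two allowed by Lemma 5. Then $\log s=O(\log\log D)$.

Let $\Pi_0$ be the spectral projector of $T_\sigma$ for $(0,1]$. For $1\le\ell\le\lceil\log2d\rceil$, let $\Pi_\ell$ be the one for $(2^{\ell-1},2^\ell]$. The operators $J_\ell=W\Pi_\ell W^\dagger$ satisfy
$$\sum_\ell J_\ell=J,\qquad J_\ell\le2^\ell\,\mathbb 1\otimes\sigma .$$
Allot $2^\ell s$ ports to level $\ell$, and for each of them set
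$$h_k=\frac{\sigma^{-1/2}J_\ell\,\sigma^{-1/2}}{2^\ell s}.$$
These meet the hypotheses of Lemma 5, since $\operatorname{Tr}_BJ=\mathbb 1$ and $\sum_\ell2^\ell\le8d$. Because $(1-3\epsilon)(1+2\epsilon)\le1-\epsilon$, the operators
$$M_k=\frac{1-3\epsilon}{y_k}\,h_k\otimes Y_k,\qquad M_\perp=\mathbb 1-\sum_kM_k$$
form a POVM.

For each port, the parties share $\sum_i|i\rangle\otimes\sigma^{1/2}|i\rangle$. Alice measures the transposed POVM on the input and her halves, using square roots as Kraus operators. With $\tau=\sigma^{\otimes L}$, outcome $k$ induces a map from the input to Bob's ports whose Choi matrix is $\tau^{1/2}M_k\tau^{1/2}$. When Bob keeps only port $k$, this becomes exactly $(1-3\epsilon)J_\ell/(2^\ell s)$. The successful outcomes together implement $(1-3\epsilon)\mathcal N$.

On success, Alice sends a status bit, the level $\ell$, and the $\ell+\log s$ bits that name a port at that level. Level $\ell$ has probability at most $\operatorname{Tr}\rho_E\Pi_\ell$. Moreover,
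$$\sum_\ell\ell\,\Pi_\ell\le\mathbb 1+\log T_\sigma+T_\sigma^{-1},\qquad\operatorname{Tr}\rho_ET_\sigma^{-1}\le1,$$
where the second inequality follows from $WT_\sigma^{-1}W^\dagger\le\mathbb 1\otimes\sigma$. Successes therefore contribute at most $\hat I(\rho,\sigma)+O(\log\log D)$ to the expected length.

### D. Repairing a failure

Failure has probability $3\epsilon$ on every input. Its effect is therefore $\sqrt{3\epsilon}$ times an isometry $U:A\to A'B'$, with $A'$ held by Alice and $B'$ by Bob. We can afford $O(\log D)$ forward bits for the repair.

*Setting (B).* Alice announces the failure, and Bob teleports $B'$ to her. She inverts $U$ and teleports the input to him. He then applies $\mathcal N$.

In the other two settings, sending $A'$ would be too expensive. We use the following observation instead.

> $(\ast)$ Suppose an isometry distributes the input between Alice and Bob, and Alice's marginal is $\Lambda\circ\hat{\mathcal N}$ for some channel $\Lambda$. Then Bob can produce $\mathcal N$ exactly by a local channel.

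Indeed, dilating $\mathcal N$ and then $\Lambda$ gives another dilation of Alice's marginal, whose complementary system contains the output of $\mathcal N$. Uniqueness of Stinespring dilations proves $(\ast)$.

We first make Alice's marginal nearly constant. Let $\mathcal G=\operatorname{Tr}_{B'}U(\cdot)U^\dagger$, $\kappa=\mathcal G(\mathbb 1/|A|)$ and $\nu=\lceil\Gamma^2|A|^6\rceil$. Alice holds $\nu-1$ decoys in the state $\kappa$, purified by Bob. On failure she prepares a register $Q_0$ in the uniform superposition of $1,\dots,\nu$. Controlled on it, she inserts $A'$ at that position among the decoys. Call the resulting $\nu$ systems $A''$.

Let $\{P_a\}$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian operators on $A$. The channel from the input to $A''$ is
$$\mathcal G'(X)=(\operatorname{Tr}X)\,\kappa^{\otimes\nu}+\sum_a\operatorname{Tr}(P_aX)\,O_a,\tag{5}$$
where
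$$O_a=\frac1\nu\sum_{j=1}^\nu\kappa^{\otimes(j-1)}\otimes\mathcal G(P_a)\otimes\kappa^{\otimes(\nu-j)} .$$
Apply Hölder's inequality $\|O\|_1\le\|\omega^{-1/4}O\omega^{-1/4}\|_2$ with $\omega=\kappa^{\otimes\nu}$. The cross terms vanish because $\operatorname{Tr}\mathcal G(P_a)=0$. Using $\pm\mathcal G(P_a)\le|A|\kappa$, we get
$$\|O_a\|_1^2\le\frac1\nu\operatorname{Tr}\big[\kappa^{-1/2}\mathcal G(P_a)\kappa^{-1/2}\mathcal G(P_a)\big]\le\frac{|A|^2}\nu .$$
Write $O_a=O_a^+-O_a^-$ for the positive and negative parts, which have equal traces. Put
$$\xi=\Gamma\sum_a(O_a^++O_a^-),\qquad\text{so that}\quad\operatorname{Tr}\xi\le1 .$$
If $\xi=0$, teleporting $Q_0$ and using $(\ast)$ finishes the repair. Otherwise define $\delta$ by $\delta/(1-\delta)=3\epsilon\operatorname{Tr}\xi$.

Now make the shared state a superposition of two sectors, orthogonal for both parties. Sector 0 has weight $1-\delta$ and contains the ports and decoys. Sector 1 has weight $\delta$. In sector 1, Alice will apply an isometry, specified below, whose outputs are the same system $A''$ and a register $Q_1$.

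Her instrument has the successful outcomes of sector 0 and one *long* outcome. The long outcome has a single Kraus operator, into $A''\otimes(Q_0\oplus Q_1)$. It acts as failure followed by insertion in sector 0, and as the new isometry in sector 1. After this outcome, Alice teleports $Q_0\oplus Q_1$ and retains only $A''$.

*Setting (A).* Sector 1 contains a purification of $\xi/\operatorname{Tr}\xi$, with Alice's share serving as $A''$. She moves the input into $Q_1$. Given the long outcome, her marginal is proportional to $\mathcal G'(X)+(\operatorname{Tr}X)\xi$.

By the definition of $\Gamma$, there are Hermitian $g_a$ with $\hat{\mathcal N}^\dagger(g_a)=P_a$ and $\|g_a\|\le\Gamma$. Define
$$\Lambda_0(Z)=(\operatorname{Tr}Z)\kappa^{\otimes\nu}+\sum_a\Big(\operatorname{Tr}[(\Gamma+g_a)Z]\,O_a^++\operatorname{Tr}[(\Gamma-g_a)Z]\,O_a^-\Big).$$
This map is completely positive and multiplies traces by $1+\operatorname{Tr}\xi$. By (5),
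$$\Lambda_0(\hat{\mathcal N}(X))=\mathcal G'(X)+(\operatorname{Tr}X)\xi .$$
So $(\ast)$ applies.

*Setting (C).* Here $\Gamma=1$. In sector 1, Alice coherently measures the input with the POVM
$$\Big\{(\mathbb 1\mp P_a)\frac{\operatorname{Tr}O_a^\pm}{\operatorname{Tr}\xi}\Big\}_{a,\pm}.$$
Controlled on the outcome, she performs her half of the embezzlement of a purification of $O_a^\pm/\operatorname{Tr}O_a^\pm$, with her share in $A''$. The outcome and the measured input form $Q_1$. On receiving it, Bob performs his half, and the catalysts return exactly to their initial state. Alice's marginal is proportional to
$$\mathcal G'(X)+(\operatorname{Tr}X)\xi-\sum_a\operatorname{Tr}(P_aX)O_a=(\operatorname{Tr}X)(\kappa^{\otimes\nu}+\xi).$$
This is constant, so $(\ast)$ applies again.

In both settings the long outcome has the input-independent probability $q=3\epsilon(1-\delta)+\delta\le6\epsilon$. It implements $q\mathcal N$, and the successes implement $(1-q)\mathcal N$. The teleported register has dimension at most $\nu+2|A|^3$, so the repair adds $O(\epsilon\log D)=O(1)$ to the expected length. This proves Theorem 1(b). $\blacksquare$

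### E. Converse

Let $J_m$ be the Choi matrix of the part of an exact simulation in which Alice's string is $m$. Imagine feeding Bob the string $m$ whatever Alice actually says. Nothing then travels from her to him, so his output is a state $\sigma_m$ independent of the input. The event that she does say $m$ is one branch of this experiment. Hence $J_m\le\mathbb 1\otimes\sigma_m$. By Kraft's inequality, some state $\sigma$ satisfies
$$\sum_m2^{-|m|}J_m\le\mathbb 1\otimes\sigma .\tag{6}$$
It has full rank because $\mathcal N(\mathbb 1)$ does.

Exactness says that $\sum_mJ_m=WW^\dagger$. Since $W$ is injective, $J_m=WN_mW^\dagger$ for a POVM $\{N_m\}$ on $E$, and $m$ has probability $\operatorname{Tr}\rho_EN_m$. Put $N=\sum_m2^{-|m|}N_m>0$. Inequality (6) says $\|\sigma^{-1/2}WN^{1/2}\|\le1$, or equivalently $T_\sigma\le N^{-1}$. Operator monotonicity and the operator Jensen inequality give
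$$\log T_\sigma\le-\log N\le\sum_m|m|\,N_m .$$
Taking the expectation in $\rho_E$ proves Theorem 1(a). $\blacksquare$

## IV. Simulation of many channel uses

### A. The interpolated norm

We use two standard results.

- *Duality* [19, Sec. 4.5]. For two norms on a finite-dimensional complex space, the dual of the interpolated norm (1) is the interpolated norm of the two duals.
- *Post-selection* [20]. For each system $B$ there is a mixture $\omega_n$ of tensor power states such that every permutation-invariant state on $B^n$ is at most $(n+1)^{|B|^2}\omega_n$.

Write $g_n=(n+1)^{|B|^2}$, and let $X_n$ be the operator $T_{\omega_n}$ of the channel $\mathcal N^{\otimes n}$. We also need the identity
$$\|f\|_{\mathcal N}^2=\inf_{\sigma>0}\operatorname{Tr}\sigma^{-1}\mathbf K(f)\mathbf K(f)^\dagger=\inf_{\sigma>0}\|T_\sigma^{1/2}f\|_2^2 .\tag{7}$$
It follows from Cauchy–Schwarz. The infimum is approached by states proportional to $(\mathbf K(f)\mathbf K(f)^\dagger+\eta\mathbb 1)^{1/2}$ as $\eta\downarrow0$.

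**Lemma 6.**

*(a) $c(\rho)\le\hat I(\rho,\sigma)$ for every $\sigma>0$.*

*(b) For a product of two channels, $\|x\otimes x'\|_{[\theta]}=\|x\|_{[\theta]}\|x'\|_{[\theta]}$.*

*(c) For every permutation-invariant input $\varrho$ of $\mathcal N^{\otimes n}$,*
$$\operatorname{Tr}\varrho_EX_n^\theta\le g_n^\theta\,\|\varrho_E^{1/2}\|_{[\theta]}^2 .$$

*Proof.* (a) Use $f(z)=T_\sigma^{(\theta-z)/2}\rho_E^{1/2}$ in (1). By (7), this gives $\|\rho_E^{1/2}\|_{[\theta]}^2\le\operatorname{Tr}\rho_ET_\sigma^\theta$. Take logarithms, divide by $\theta$, and let $\theta\to0$.

(b) Both boundary norms are multiplicative on tensor products. Tensoring the functions in (1) therefore proves "$\le$".

The two dual norms are also submultiplicative. For $\|\cdot\|_2$ this is clear. By Hahn–Banach, a functional of dual norm at most one for $\|\cdot\|_{\mathcal N}$ has the form $f\mapsto\operatorname{Tr}Y^\dagger\mathbf K(f)$ with $\|Y\|\le1$. The product of two such functionals is represented by $Y\otimes Y'$. By duality and the same tensoring argument, the dual of $\|\cdot\|_{[\theta]}$ is submultiplicative. Applying the product of norming functionals for $x$ and $x'$ proves "$\ge$".

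(c) Let $f$ be admissible in (1), with $f(\theta)=\varrho_E^{1/2}$ and boundary norms at most $a$. Averaging $f$ over conjugation by permutations preserves these properties, so assume that each $f(z)$ is permutation-invariant. The states approaching the infimum in (7) are then permutation-invariant, and so at most $g_n\omega_n$. Consequently
$$\|X_n^{1/2}f(1+it)\|_2\le g_n^{1/2}a .$$
The three-lines theorem for $z\mapsto X_n^{z/2}f(z)$ gives $\|X_n^{\theta/2}\varrho_E^{1/2}\|_2\le g_n^{\theta/2}a$. $\blacksquare$

### B. Tensor power inputs and arbitrary inputs

By Lemma 6(b), $c(\rho^{\otimes n})=nc(\rho)$, and $C_{\rm ex}$ is superadditive. Theorem 2(a) now follows from Theorem 1(a) and Lemma 6(a). Lemma 6(c) and Jensen's inequality show that
$$\hat I(\varrho,\omega_n)\le c(\varrho)+\log g_n\qquad\text{for permutation-invariant }\varrho .\tag{8}$$

We next treat entangled inputs. Fix $\eta>0$. Each $\rho$ has a $\theta$ for which the expression minimized in (2) is below $C_{\rm ex}+\eta$. By continuity, the same $\theta$ works in a neighborhood of $\rho$. Take a finite subcover, and let $\theta_0$ be the smallest of the chosen values. Lemma 6(b,c) and the monotonicity of power means give
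$$\operatorname{Tr}\rho_E^{\otimes n}X_n^{\theta_0}\le\big(g_n2^{n(C_{\rm ex}+\eta)}\big)^{\theta_0}\qquad\text{for all }\rho .$$

The expectation of any function of $X_n$ is unchanged when the input is symmetrized. Post-selection on $A^n$ therefore extends this bound to every input, with an extra factor $(n+1)^{|A|^2}$. By Jensen's inequality,
$$\hat I(\mathcal N^{\otimes n})\le n(C_{\rm ex}+\eta)+\log g_n+\frac{|A|^2}{\theta_0}\log(n+1).$$
Lemma 6(a,b) gives $\hat I(\mathcal N^{\otimes n})\ge nC_{\rm ex}$. Hence $\frac1n\hat I(\mathcal N^{\otimes n})\to C_{\rm ex}$.

Product states $\sigma$ show that $\hat I$ is subadditive, and so its regularization $C_{\rm ex}$ is too. This proves Theorem 2(c).

Finally, apply Theorem 1(b) to $\mathcal N^{\otimes n}$ with $\sigma=\omega_n$. The overhead $O(\log\log D)$ is now $O(\log n)$. For a tensor power input, (8) gives the first bound of Theorem 2(b). For a general input, symmetrize it and use (8) together with $c(\varrho)\le C_{\rm ex}(\mathcal N^{\otimes n})=nC_{\rm ex}(\mathcal N)$. $\blacksquare$

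### C. The excess over capacity

We prove Theorem 3. Put $Z=((\rho^T)^{1/2}\otimes\mathbb 1)W$, so that $ZZ^\dagger=\Psi$ and $Z^\dagger Z=\rho_E$. For any $\sigma>0$, consider
$$\phi(z)=\operatorname{Tr}\big[Z^\dagger S^{-z/2}Z\,T_\sigma^{-z/2}\rho_E^{z/2}\big].$$
This function is entire and is bounded on the strip. It satisfies
$$\phi(0)=1,\qquad\phi'(0)=\frac{\ln2}2\big(I(R;B)_\Psi-\hat I(\rho,\sigma)\big).$$

On the left boundary, $|\phi(it)|\le\|Z^\dagger S^{-it/2}Z\|_1=F_t$. On the right boundary, $\phi(1+it)$ is the trace of the product of
$$Z^\dagger S^{-it/2}(\Psi^B)^{-1/2}\sigma^{1/2}\qquad\text{and}\qquad\big(\sigma^{-1/2}WT_\sigma^{-1/2}\big)\,T_\sigma^{-it/2}\rho_E^{(1+it)/2}.$$
The first factor has Hilbert–Schmidt norm at most one, because $S^{it/2}\Psi S^{-it/2}$ has marginal $\Psi^B$. The second has Hilbert–Schmidt norm one, because the bracketed operator is an isometry. Thus $|\phi(1+it)|\le1$.

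Hirschman's form of the three-lines theorem (see [18]) bounds $\ln|\phi|$ by the Poisson integral of its boundary values. In our case it gives
$$\ln|\phi(\theta)|\le\int\frac{\sin\pi\theta}{2(\cosh\pi t-\cos\pi\theta)}\ln F_t\,dt .$$
Divide by $-\theta$ and let $\theta\to0$. Since $F_t\le1$, Fatou's lemma yields (3) with $\hat I(\rho,\sigma)$ in place of $c(\rho)$.

Apply this to $\mathcal N^{\otimes n}$, $\rho^{\otimes n}$ and $\omega_n$. The right side of (3) is multiplied by $n$, while the left side is at most $nc(\rho)+\log g_n$ by (8). Letting $n\to\infty$ proves (3). The integral vanishes only if $F_t=1$ for all $t$, that is, only if $[\Psi,S]=0$.

For the converse statement, let $\rho>0$ achieve capacity, with $[\Psi,S]=0$, and take $\sigma=\Psi^B$. Then $T_\sigma=Z^\dagger S^{-1}Z$, and the polar decomposition of $Z$ gives
$$\Xi:=Z(\log T_\sigma)Z^\dagger=\Psi(\log\Psi-\log S).$$
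Let $H$ be Hermitian on $R$, with $\operatorname{Tr}H\Psi^R=0$. After normalization, $e^{uH}\Psi e^{uH}$ is the reference–output state of another purified input. These states have constant rank, and their mutual information has derivative $2\operatorname{Tr}H\Xi$ at $u=0$. Optimality forces this derivative to vanish for every such $H$. Hence $\operatorname{Tr}_B\Xi=C_E\Psi^R$, or
$$\operatorname{Tr}_BW(\log T_\sigma)W^\dagger=C_E\mathbb 1 .$$
Thus $\hat I(\rho',\sigma)=C_E$ for every input $\rho'$, and Lemma 6(a) gives $C_{\rm ex}\le C_E$. $\blacksquare$

### D. The clueless Eve channel

We prove Theorem 4. The state $\sigma=\frac12|0\rangle\langle0|+\frac1{2b}\sum_{i\ge1}|i\rangle\langle i|$ gives $T_\sigma=4\cdot\mathbb 1$, so $C_{\rm ex}\le2$.

Consider an exact one-way simulation of $n$ uses. We may assume that the shared state is pure, with marginal $\tau$ on Bob's side, and that neither party discards anything. Since $J_m\le J^{\otimes n}$, the branch with message $m$ acts as the channel's isometry followed by an operator on $E^n$. The probability $p_m$ and Alice's final state $\alpha_m$ therefore depend on the input only through the state of $E^n$.

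Two inputs make $E^n$ maximally mixed. The first is $|0\rangle^{\otimes n}$. Given $m$, Bob's state before decoding has entropy $H(\alpha_m)$, and these states average to $\tau$. Hence
$$\sum_mp_mH(\alpha_m)\le H(\tau).$$

The second is maximally entangled between a reference and $\operatorname{span}\{|1\rangle,\dots,|b\rangle\}^{\otimes n}$. Given $m$, the joint state of the reference and Bob has entropy $H(\alpha_m)$. These states average to the product of $\tau$ with a maximally mixed state, so
$$n\log b+H(\tau)\le H(p)+\sum_mp_mH(\alpha_m).$$

All entropies are finite, and therefore $H(p)\ge n\log b$. The expected length of a prefix-free code is at least $H(p)$. $\blacksquare$

## V. Conclusion

In each of settings (A)–(C), one additive quantity gives the cost of exact channel simulation to within $O(\log n)$ bits. It exceeds the capacity whenever the optimal reference–output state fails to commute with the product of its marginals. This accounts for the difference between the exact classical theorem of [1] and the approximate quantum theorem of [3].

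Three questions remain open.

1. What is the one-way cost with finite-dimensional entanglement when the complementary channel is not injective? Theorem 4 shows that entanglement spread can then contribute.
2. Our protocols consume exponentially many entangled pairs, and in setting (B) they occasionally use an exponentially long backward message. How much of these resources is necessary?
3. By (8) and Lemma 6, $C_{\rm ex}$ is within $|B|^2\log(n+1)/n$ of $\frac1n\max_\rho\hat I(\rho^{\otimes n},\omega_n)$, so it can be computed to any accuracy. Is it also the value of a finite-dimensional convex program?

## Appendix

We show that $C_{\rm ex}<\hat I$ is possible. Let $\mathcal N$ measure a qubit. On outcome 0 it outputs a full-rank qubit state $\mu$. On outcome 1 it outputs a pure state $\psi$ that does not commute with $\mu$. Then
$$T_\sigma=X\oplus\langle\psi|\sigma^{-1}|\psi\rangle,\qquad X=\mu^{1/2}\sigma^{-1}\mu^{1/2}.$$
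The corresponding operators for tensor powers are block diagonal too. By (8) and Lemma 6, $c(\rho)$ therefore depends only on $w=\langle0|\rho|0\rangle$. Take a diagonal maximizing $\rho$. It has $0<w<1$, because $c\le0$ at the endpoints while $C_{\rm ex}\ge C_E>0$.

The function $\hat I(\rho,\cdot)$ diverges at singular states, so it has a minimizer $\sigma>0$. Let $k(t)=\pi/(2(\cosh\pi t+1))$, a probability density. The identity [18]
$$\frac{\ln x-\ln y}{x-y}=\int k(t)\,x^{-(1+it)/2}y^{-(1-it)/2}dt$$
shows that the gradient of $(\ln2)\,\hat I(\rho^{\otimes n},\cdot)$ at $\sigma^{\otimes n}$ is $-\int k(t)G(t)^{\otimes n}dt$, where
$$G(t)=\sigma^{-1}\Big[w\,\mu^{1/2}X^{-(1+it)/2}\mu X^{-(1-it)/2}\mu^{1/2}+\frac{(1-w)\psi}{\langle\psi|\sigma^{-1}|\psi\rangle}\Big]\sigma^{-1}.$$
Here $G(t)$ is Hermitian and $\operatorname{Tr}\sigma G(t)=1$.

Suppose that $\sigma^{\otimes2}$ were also a minimizer. Stationarity would give $\int kG=\mathbb 1$ and $\int kG^{\otimes2}=\mathbb 1$, hence $\int k(G-\mathbb 1)^{\otimes2}=0$. Tracing against the swap gives $G(t)=\mathbb 1$ for all $t$. Constancy of $G$ forces $[X,\mu]=0$, and so $[\sigma,\mu]=0$. The equation $G=\mathbb 1$ then forces $[\psi,\mu]=0$, a contradiction. Therefore
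$$2C_{\rm ex}\le\inf_{\sigma_2}\hat I(\rho^{\otimes2},\sigma_2)<2\hat I(\rho,\sigma)\le2\hat I(\mathcal N).\qquad\blacksquare$$
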